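# A Filtered Velocity Certificate or a Periodic Orbit: An Exact Alternative for Networks of Incrementally Stable Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider networks of any number of copies of a nonlinear system, driven by constant inputs and coupled through an arbitrary constant matrix whose norm is below a given bound. The system has a continuously differentiable, globally Lipschitz vector field and a linear output map, and it is incrementally exponentially stable in isolation. The bound is such that all networks are well posed. We prove that if none of these networks has a periodic orbit, then each of them has a globally exponentially stable equilibrium. No uniformity in the network size is assumed. We also show that the largest admissible bound is the reciprocal of three equal quantities: the infimum of the velocity gain over scalar linear filters, the infimum of the universal shifted gain over such filters, and the supremum of a harmonic amplification ratio over finitely many multisine tests. For this class of systems, velocity-based analysis with a filter is therefore exact. A version for passive coupling follows.

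## I. Introduction

When nonlinear systems are interconnected, the resulting equilibrium depends on loads and on other components that are unknown at design time. A useful stability certificate for a component must therefore hold for every equilibrium, and preferably for every network in a large class. Certificates of this kind are sought, for example, for converter-dominated power systems [7].

Two approaches are established. Equilibrium-independent, or universal shifted, dissipativity compares a trajectory with every equilibrium [3], [4]. Krasovskii, delta, or velocity dissipativity is imposed on the time derivatives of the signals and does not refer to equilibria [5], [6]. Koelewijn, Weiland, and Tóth [1] built an analysis and synthesis method on the second notion. They asked what equilibrium-independent stability and performance actually require, and conjectured that velocity dissipativity implies universal shifted dissipativity with the same supply; see also [2]. Both notions give sufficient conditions for network stability, and both can be relaxed by dynamic multipliers [8], [9]. These results do not say what happens when no multiplier exists.

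Classical converse theorems address other settings. They concern linear systems [10]–[13], or allow the environment to be time-varying or nonlinear [14], [15]. In particular, frequency-dependent scalings are exact for a linear plant under arbitrarily slowly varying perturbations [14]. Converse results for networks are named as future work in [12]. Moreover, arguments based on the S-procedure, as in [12], [13], start from a gain bound that is uniform over all environments. In the absence of a multiplier, they provide signals that satisfy the loop equations approximately. They do not provide a finite, autonomous, time-invariant network that fails to converge.

This paper provides such a network. For systems with a continuously differentiable, globally Lipschitz vector field and a linear output map that are incrementally exponentially stable in isolation, the contributions are as follows.

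- **C1:** We prove that the velocity gain and the universal shifted gain have the same infimum over scalar filters. This value equals a supremum over finite multisine experiments (Theorem 1).
- **C2:** We prove that, for a coupling bound that ensures well-posedness, either every network below that bound is globally exponentially stable, or some finite network of identical copies below that bound has a periodic orbit. The value in C1 decides which case occurs (Theorem 2).
- **C3:** We derive the corresponding statement for passive coupling (Corollary 1). An example shows that unfiltered gains and linearizations can both miss the threshold by an arbitrarily large factor.

Thus, for gains, the implication conjectured in [1] and its converse hold up to a change of filter and an arbitrarily small loss. We make no such claim for a fixed filter. C2 is analogous to the Berger–Wang theorem [16], by which periodic products determine the stability threshold of a switched linear system.

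Several tools are borrowed. The separation of power spectra follows [13], [14], and its finite-dimensional form resembles von Neumann's growth model [17]. We truncate weights by the K-functional argument of nonlinear interpolation [18]. We treat higher harmonics by a fixed-point argument, as in describing function theory [19], and realize the orbit as a rotating wave on a ring [21]. The main new step is Lemma 4: a frequency weight that certifies a system that is not linear can vanish strongly only on a discrete set. This allows us to pass from approximate solutions to exactly periodic ones.

Section II defines the gains, and Section III proves their equality. Section IV treats networks. Section V gives the example, and Section VI concludes. The proofs are in the Appendix.

*Notation:* $|\cdot|$ is the Euclidean norm, $\|M\|$ is the spectral norm of a matrix, and $1_I$ is the indicator of a set $I$. We put $\operatorname{sinc}x=\sin x/x$, and $\bar{\mathbb R}=\mathbb R\cup\{\infty\}$ is the one-point compactification. The norm of $\mathcal L_2[0,T]$ is $\|\cdot\|_{2,T}$. For $u\in\mathcal L_2(\mathbb R)$ and a weight $\rho\ge0$,
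$$\hat u(\omega)=\int u(t)e^{-\mathrm j\omega t}dt,\qquad \|u\|_\rho^2=\frac1{2\pi}\int\rho\,|\hat u|^2d\omega .$$
For a $\tau$-periodic $u$, we put $\omega_k=2\pi k/\tau$ and
$$u_k=\frac1\tau\int_0^\tau u(t)e^{-\mathrm j\omega_kt}dt,\qquad \|u\|_\rho^2=\sum_{k\in\mathbb Z}\rho_k|u_k|^2 .$$
In both cases, $\|u\|$ is the norm with weight one. The letter $\beta$ denotes constants that may change from line to line.

## II. Equilibrium-Independent Gains

### A. Nonlinear system

We consider
$$\dot x=f(x,w),\qquad z=Cx+Dw, \tag{1}$$
where $f:\mathbb R^{n_x}\times\mathbb R^{n_w}\to\mathbb R^{n_x}$ is continuously differentiable with bounded derivative. Inputs are locally square integrable.

**Assumption 1 (Incremental exponential stability).** There are $c,\alpha>0$ such that any two solutions of (1) satisfy, for $t\ge0$,
$$|x(t)-x'(t)|\le ce^{-\alpha t}|x(0)-x'(0)|+c\int_0^te^{-\alpha(t-s)}|w(s)-w'(s)|\,ds. \tag{2}$$

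This holds, for instance, if $P\,\partial_xf+\partial_xf^\top P\preceq-2\alpha P$ everywhere for some $P\succ0$. It is a condition on the isolated system only. We enlarge $c$ so that (2) also bounds $|C(x-x')|$.

Under (2), every input on $\mathbb R$ with $\sup_t\int_t^{t+1}|w|^2<\infty$ has a unique bounded state response; cf. [20]. Periodic inputs have periodic responses. Each constant $w_*$ has a unique equilibrium $x_*=\kappa(w_*)$, with output $z_*$.

Let $\Sigma_*u$ denote the response $z-z_*$ to the input $w_*+u$. The operator $\Sigma_*$ depends on $w_*$. It is causal and time-invariant, and $\Sigma_*0=0$. By (2), pointwise in time,
$$|\Sigma_*u-\Sigma_*u'-D(u-u')|\le\mathcal K(u-u'),\qquad(\mathcal Ku)(t)=c\int_0^\infty e^{-\alpha r}|u(t-r)|\,dr. \tag{3}$$
We use two consequences.

**(F1)** The maps $u\mapsto\Sigma_*u$ and $u\mapsto\frac d{dt}(\Sigma_*u-Du)$ are Lipschitz on $\mathcal L_1$, on $\mathcal L_2$, and on periodic signals. One constant $L$ serves for all $w_*$ and all periods. This follows from (1)–(3) and Young's inequality.

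**(F2)** The linearization $G_*$ at $(x_*,w_*)$ is exponentially stable and also satisfies (3) and (F1). By variation of constants and dominated convergence, $\Sigma_*(\varepsilon u)/\varepsilon\to G_*u$ pointwise as $\varepsilon\to0$. The map $w_*\mapsto z_*$ has derivative $G_*(0)$.

### B. Filtered shifted and velocity gains

A *filter* is a scalar real-rational function $\Psi$ such that $\Psi$ and $1/\Psi$ are proper and stable. It acts on each component of a signal, with zero initial state.

**Definition 1 (Filtered gains).** The *universal shifted gain* $\gamma_{\rm s}(\Psi)$ is the least $\gamma$ such that
$$\|\Psi(z-z_*)\|_{2,T}\le\gamma\|\Psi(w-w_*)\|_{2,T} \tag{4}$$
for all $T$, all $w_*$, and all solutions with $x(0)=\kappa(w_*)$. The *velocity gain* $\gamma_{\rm v}(\Psi)$ is the least $\gamma$ such that
$$\|\Psi\dot z\|_{2,T}\le\gamma\|\Psi\dot w\|_{2,T} \tag{5}$$
for all $T$ and all solutions with $x(0)=\kappa(w(0))$, $w$ absolutely continuous, and $\dot w$ locally square integrable.

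Universal shifted dissipativity and velocity dissipativity with $(Q,S,R)=(\gamma^2I,0,-I)$, as defined in [1], imply $\gamma_{\rm s}(1)\le\gamma$ and $\gamma_{\rm v}(1)\le\gamma$, respectively. We record two standard facts about filters.

**(F3)** Every even, continuous, nonnegative function on $\bar{\mathbb R}$ is a uniform limit of functions $|\Psi(\mathrm j\omega)|^2$. To see this, approximate it by positive polynomials in $1/(1+\omega^2)$ and take spectral factors.

**(F4)** It suffices to verify (4) and (5) for $T=\infty$ and exponentially decaying $v=w-w_*$ or $v=\dot w$. Indeed, $\Psi^{-1}(1_{[0,T]}\Psi v)$ decays exponentially and agrees with $v$ on $[0,T]$.

### C. Periodic gain

The third gain uses only steady-state responses of the isolated system.

**Definition 2 (Periodic gain).** An *experiment* is a finite list of real trigonometric polynomial inputs with a common period, not all constant. Their means are arbitrary, and repetitions are allowed. Let $\mathbf w$ be the stacked inputs and $\mathbf z$ the stacked periodic outputs. The *ratio* of the experiment is
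$$\min\big\{\,|\mathbf z_k|/|\mathbf w_k|\ :\ k\ne0,\ \mathbf w_k\ne0\,\big\}. \tag{6}$$
The *periodic gain* $\gamma_{\rm p}$ is the supremum of (6) over all experiments.

The ratio is large when the list, taken together, returns every harmonic it receives with a large amplification. A small sinusoid around $w_*$ is an experiment, so
$$\|D\|\le\|G_*\|_\infty\le\gamma_{\rm p}\le L\qquad\text{for all }w_*. \tag{7}$$
In particular, $w_*\mapsto z_*$ is $\gamma_{\rm p}$-Lipschitz.

## III. Exactness of Velocity-Based Analysis

### A. Equality of the gains

**Theorem 1 (Duality of experiments and filters).** For a system (1) that satisfies Assumption 1,
$$\gamma_{\rm p}=\inf_\Psi\gamma_{\rm v}(\Psi)=\inf_\Psi\gamma_{\rm s}(\Psi). \tag{8}$$

*Proof:* See Appendix G.

The difficult inequality is $\inf_\Psi\gamma_{\rm s}(\Psi)\le\gamma_{\rm p}$. Convex separation gives a weight for each finite set of harmonics, but these weights may degenerate as the period grows. The rest of this section controls that degeneration.

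### B. Weights for periodic signals

A *pulse* is a compactly supported signal in $\mathcal L_2$. By (3), the response to a pulse decays exponentially, so its Fourier transform is analytic near $\mathbb R$.

Let $Z$ be the set of real $\nu$ at which the transform of $\Sigma_*u^1+\Sigma_*u^2+\Sigma_*u^3$ vanishes for every $w_*$ and all pulses with $u^1+u^2+u^3=0$. For $\nu\in Z$, the functional $u\mapsto\widehat{\Sigma_*u}(\nu)$ is odd and additive. It therefore equals $n\,\widehat{\Sigma_*(u/n)}(\nu)$ for every positive integer $n$, and (F2) gives
$$\widehat{\Sigma_*u}(\nu)=G_*(\mathrm j\nu)\hat u(\nu)\qquad(\nu\in Z). \tag{9}$$
If $Z=\mathbb R$, then $\Sigma_*=G_*$ for every $w_*$, and $\gamma_{\rm s}(1)\le\gamma_{\rm p}$ by (7).

In Lemmas 1–5, we assume $Z\ne\mathbb R$. By analyticity, $Z$ then has finitely many points in each bounded set. We also fix
$$\gamma_{\rm p}<\gamma_1<\gamma_2<\gamma_3 .$$

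**Lemma 1 (Nearly linear frequencies).** There is a compact symmetric set $\Omega\subset\mathbb R\setminus Z$ with nonempty interior such that
$$\sum_{\omega_k\notin\Omega}|(\Sigma_*u-\Sigma_*u')_k|^2\le\gamma_1^2\|u-u'\|^2$$
for all $w_*$, all $\tau$, and all $\tau$-periodic $u,u'$.

*Proof:* See Appendix A.

As a result, the weights can be chosen so that they do not concentrate outside $\Omega$.

**Lemma 2 (Weights on finitely many harmonics).** There is a $c_0\in(0,1)$ with the following property. For every $\tau$ and every nonempty finite symmetric $S\subset\mathbb Z\setminus\{0\}$, there is an even weight $0\le\rho_k\le1$, zero outside $S$, such that
$$\|\Sigma_*u\|_\rho\le\gamma_2\|u\|_\rho+L\Big(\sum_{k\notin S\cup\{0\}}|u_k|^2\Big)^{1/2} \tag{10}$$
for all $w_*$ and all $\tau$-periodic $u$. If some $k\in S$ has $\omega_k\in\Omega$, then $\rho_k\ge c_0$ for at least one such $k$. Otherwise, $\rho=1$ on $S$.

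*Proof:* See Appendix B.

### C. The limit weight and its zeros

We now let the period tend to infinity. Nonlinearity prevents the limit from vanishing, because a broadband input can produce a spectral line at any frequency in $\Omega$.

**Lemma 3 (Limit weight).** There is an even measurable $\rho:\mathbb R\to[0,1]$, not almost everywhere zero, such that
$$\|\Sigma_*u\|_\rho\le\gamma_2\|u\|_\rho\qquad\text{for all }w_*\text{ and all }u\in\mathcal L_2(\mathbb R). \tag{11}$$

*Proof:* See Appendix C.

This weight need not be bounded away from zero, so it does not yet define a filter. The next lemma restricts its zeros.

**Lemma 4 (Strong zeros are discrete).** For the weight of Lemma 3, the set
$$E=\Big\{\nu\in\mathbb R:\int\frac{\rho(\omega)}{(\omega-\nu)^2}\,d\omega<\infty\Big\}$$
has finitely many points in each bounded set.

*Proof:* See Appendix D.

If no filter existed, separation would give a power spectrum that is amplified at every frequency. The limit weight forces that spectrum onto $E$. A spectrum on a discrete set can be approximated by harmonics of one period, where Lemma 2 excludes it.

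**Lemma 5 (Existence of a filter).** There is a filter with $\gamma_{\rm s}(\Psi)\le\gamma_3$.

*Proof:* See Appendix E.

### D. Induced velocity gain

Since (4) holds for every $w_*$, it can be applied on each time window with $w_*$ equal to the local mean of the input. This removes the equilibria from the certificate.

**Lemma 6 (Velocity gain from shifted gain).** For every filter $\Psi$ and every $\gamma'>\gamma_{\rm s}(\Psi)$, there is a filter $\Psi'$ with $\gamma_{\rm v}(\Psi'\Psi)\le\gamma'$.

*Proof:* See Appendix F.

These lemmas yield Theorem 1, which is Contribution C1.

## IV. Equilibrium-Independent Stability of Networks

### A. Networks and periodic orbits

A *network* consists of $N\ge1$ copies of (1), with stacked signals $\mathbf x,\mathbf w,\mathbf z$, and the coupling
$$\mathbf w=M\mathbf z+d. \tag{12}$$
Here $M$ is any real matrix of compatible size, and $d$ is an external input. If $\|M\|\|D\|<1$, the network is a globally Lipschitz differential equation. A *periodic orbit* is a nonconstant periodic solution for constant $d$.

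**Lemma 7 (From an experiment to a ring).** If $\|D\|<\gamma<\gamma_{\rm p}$, then some network with $\|M\|\le1/\gamma$ has a periodic orbit.

*Proof:* See Appendix H.

**Theorem 2 (Certificate or periodic orbit).** Let (1) satisfy Assumption 1, and let $\gamma>0$ with $\gamma\ge\|D\|$. The following statements are equivalent.

(a) No network with $\|M\|<1/\gamma$ has a periodic orbit.

(b) Every network with $\|M\|<1/\gamma$ has, for every constant input $d_*$, a globally exponentially stable equilibrium $\mathbf x_*$.

(c) For every $\gamma'>\gamma$, some filter satisfies $\gamma_{\rm v}(\Psi)\le\gamma'$.

(d) For every $\gamma'>\gamma$, some filter satisfies $\gamma_{\rm s}(\Psi)\le\gamma'$.

(e) $\gamma_{\rm p}\le\gamma$.

If they hold, then for each $\gamma'>\gamma$ there are $\beta,\lambda>0$, independent of $N$, $M$, and $d_*$, such that all networks with $\|M\|\le1/\gamma'$ satisfy
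$$|\mathbf x(t)-\mathbf x_*|\le\beta e^{-\lambda t}|\mathbf x(0)-\mathbf x_*|\qquad\text{if }d\equiv d_*, \tag{13}$$
$$\|\mathbf z-\mathbf z_*\|_{2,T}\le\beta\big(\|d-d_*\|_{2,T}+|\mathbf x(0)-\mathbf x_*|\big)\qquad\text{for all }d,\ T. \tag{14}$$

*Proof:* See Appendix I.

This is Contribution C2. If any network in the class has several equilibria, an unbounded solution, or a chaotic solution, then some network in the class has a periodic orbit.

**Remark 1.** The equivalence concerns the class as a whole. The oscillating network may be larger than a given unstable one, and its orbit is not claimed to be attracting. We give no bound on its size or on the order of the filter.

**Remark 2.** Finitely many component types are covered by applying Theorem 2 to their direct sum and leaving unused copies unconnected. All mixed networks with $\|M\|<1/\gamma$ are then stable exactly when, for each $\gamma'>\gamma$, the types share a filter at level $\gamma'$.

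### B. Passive coupling

**Corollary 1 (Passive networks).** Let (1) be square, with $D+D^\top\succeq0$. Suppose that Assumption 1 holds for the system closed by $w=a-z$, with input $a$; it need not hold for (1) itself. Consider all networks $\mathbf w=-\Gamma\mathbf z+d$ with $\Gamma+\Gamma^\top\succ0$. The following statements are equivalent.

(a) None of them has a periodic orbit.

(b) Each has a globally exponentially stable equilibrium for every constant $d$.

(c) For every $\varepsilon>0$, there is a filter such that
$$\int_0^T(\Psi\dot w)^\top(\Psi\dot z)\,dt\ge-\varepsilon\|\Psi(\dot w+\dot z)\|_{2,T}^2$$
for all $T$ and all solutions with $\dot x(0)=0$ and $w$ as regular as in (5).

*Proof:* See Appendix J.

## V. Example

For $\delta>0$, let
$$R_k(s)=\frac{\delta s}{s^2+\delta s+k^2},\qquad F_1=R_1,\qquad F_2=R_2+R_3,\qquad\phi(v)=\sin(v+\pi/4).$$
Consider an *up-converter* $z=F_2\,\phi(F_1w)$ and a *down-converter* $z=F_1\,\phi(F_2w)$. Both have the form (1) with $D=0$, and both satisfy Assumption 1. Treating $|\omega|\le3/2$ and $|\omega|\ge3/2$ separately gives $\|F_1F_2\|_\infty\le3\delta$.

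### A. Networks of one type

Let $F$ be the input filter of either system, and consider an experiment with ratio $r$. Since $F(0)=0$ and $\phi$ is 1-Lipschitz,
$$r\|F\mathbf w\|\le\|F\mathbf z\|\le3\delta\|F\mathbf w\| .$$
If $F\mathbf w=0$, then $r=0$. Hence $\gamma_{\rm p}\le3\delta$, and all networks of one type with $\|M\|<1/(3\delta)$ are globally exponentially stable.

### B. Mixed networks

Apply $a\cos t$ to the up-converter and $a\cos2t+a\cos3t$ to the down-converter. Since $\phi''(0)\ne0$ and $\phi'''(0)\ne0$, we can fix a small $a>0$ such that the following are nonzero:

- the second and third harmonics of $\phi(a\cos t)$;
- the first harmonic of $\phi(a\cos2t+a\cos3t)$.

As $\delta\to0$, $R_k(\mathrm jl)$ tends to one for $l=k$ and to zero for the other positive integers $l$. This experiment on the direct sum therefore has ratio greater than some $r_0>0$ for all small $\delta$.

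By Lemma 7, a mixed network with $\|M\|\le1/r_0$ has a periodic orbit. Its equilibrium is unique, because both steady-state maps are zero. For $3\delta<r_0$, that equilibrium is locally exponentially stable, because $\|G_*\|_\infty\le3\delta$. Linearization thus overestimates the admissible coupling by a factor that is unbounded as $\delta\to0$.

The input $a\cos t$ also shows that $\gamma_{\rm s}(1)$ and $\gamma_{\rm v}(1)$ of the up-converter stay bounded away from zero, although its periodic gain is at most $3\delta$. Without a filter, both tests are conservative by an unbounded factor. Together with Corollary 1, this is Contribution C3.

## VI. Conclusions

For globally Lipschitz, continuously differentiable, incrementally exponentially stable systems with linear output maps, filtered velocity analysis and filtered shifted analysis give the same coupling threshold. Below it, all networks are globally exponentially stable for all constant inputs. Any larger bound that ensures well-posedness admits a finite network with a periodic orbit. It remains open to bound the size of that network and the order of the filter, and to weaken Assumption 1 to stability under constant inputs.

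## Appendix: Proofs

### A. Proof of Lemma 1

Let $R=\Sigma_*-G_*$. By (7), it suffices that the harmonics of $Ru-Ru'$ outside $\Omega$ have norm at most $(\gamma_1-\gamma_{\rm p})\|u-u'\|$. By (F1), those with $|\omega_k|>b$ have norm at most $2L\|u-u'\|/b$.

For $\nu\in Z$, define the time-invariant operator
$$(Ju)(t)=\int_t^\infty e^{-\mathrm j\nu(s-t)}R(1_{(-\infty,t]}u)(s)\,ds .$$
By (3), $|Ju-Ju'|\le(2/\alpha)\mathcal K(u-u')$. If $u$ is a pulse, then (9) applied to $1_{(-\infty,t]}u$ and causality give
$$e^{-\mathrm j\nu t}(Ju)(t)=-\int_{-\infty}^te^{-\mathrm j\nu s}(Ru)(s)\,ds .$$
Hence $Ru=\mathrm j\nu Ju-\frac d{dt}Ju$ as distributions. This extends to periodic $u$, because the images of $1_{[-n,n]}u$ under $R$ and $J$ converge locally uniformly.

Consequently, $(Ru)_k=\mathrm j(\nu-\omega_k)(Ju)_k$. The harmonics of $Ru-Ru'$ with $|\omega_k-\nu|<r$ therefore have norm at most $\beta r\|u-u'\|$, where $\beta$ depends only on $c$ and $\alpha$.

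Choose $b$ large. Since $Z\cap[-b-1,b+1]$ is finite, the set $\Omega=\{|\omega|\le b:\operatorname{dist}(\omega,Z)\ge r\}$ has the required properties for small $r$. ∎

### B. Proof of Lemma 2

Call an even weight $\sigma\ge0$ on $S$ *$\gamma$-valid* if $\|\Sigma_*u\|_\sigma\le\gamma\|u\|_\sigma$ for all $w_*$ and all $u$ with harmonics in $S$. Any $\gamma_2$-valid weight bounded by one satisfies (10): absorb the mean of $u$ into $w_*$, delete the harmonics outside $S$, and use (F1).

*Step 1: for every $\gamma>\gamma_{\rm p}$, there is a strictly positive $\gamma$-valid weight.* We use induction on the size of $S$. Fix $\gamma'\in(\gamma_{\rm p},\gamma)$. Consider the convex cone generated by the vectors
$$\big(|(\Sigma_*u)_k|^2-\gamma'^2|u_k|^2\big)_{k\in S,\ k>0},$$
for all $w_*$ and all $u$ with harmonics in $S$.

Suppose a combination of these vectors were strictly positive. We could take its coefficients rational, and then integer. Repeating the inputs accordingly would give an experiment with ratio above $\gamma'$, which is impossible. The cone thus misses the open positive orthant, and separation gives a nonzero $\gamma'$-valid weight $\sigma^0\ge0$.

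If its zero set $S'\subsetneq S$ is empty, we are done. Otherwise, induction gives a $\gamma'$-valid weight $0<\sigma'\le1$ on $S'$. For $u$ with harmonics in $S$, deleting those outside $S'$ yields
$$\|\Sigma_*u\|_{\sigma'}\le\gamma'\|u\|_{\sigma'}+L\|u\|_{1_{S\setminus S'}} .$$
Hence $\|\Sigma_*u\|_{\sigma'}^2\le\gamma^2\|u\|_{\sigma'}^2+\beta\|u\|_{\sigma^0}^2$. The weight $\sigma^0+\varepsilon\sigma'$ is $\gamma$-valid when $0<\varepsilon\beta\le\gamma^2-\gamma'^2$.

*Step 2: truncation.* If no $k\in S$ has $\omega_k\in\Omega$, then $\rho=1$ is $\gamma_1$-valid by Lemma 1. Otherwise, take a strictly positive $\gamma_1$-valid weight $\sigma$ and scale it so that
$$\max_{k\in S,\ \omega_k\in\Omega}\sigma_k=\delta:=\big((\gamma_2-\gamma_1)/L\big)^2 .$$
Put $\rho=\sigma/(1+\sigma)$ and $c_0=\delta/(1+\delta)$. For all vectors $a,b$,
$$\rho_k|a+b|^2\le\sigma_k|a|^2+|b|^2,$$
with equality if $b=\sigma_ka$. Any $u$ with harmonics in $S$ can therefore be split as $u'+u''$, both with harmonics in $S$, such that $\|u\|_\rho^2=\|u'\|_\sigma^2+\|u''\|^2$.

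Write $\Sigma_*u-\Sigma_*u'=\Delta'+\Delta''$, where $\Delta'$ contains the frequencies in $\Omega$. Then $\|\Delta'\|_\sigma\le L\sqrt\delta\,\|u''\|$, and Lemma 1 gives $\|\Delta''\|\le\gamma_1\|u''\|$. Thus
$$\begin{aligned}\|\Sigma_*u\|_\rho^2&\le\|\Sigma_*u'+\Delta'\|_\sigma^2+\|\Delta''\|^2\\&\le\big(\gamma_1\|u'\|_\sigma+L\sqrt\delta\,\|u''\|\big)^2+\gamma_1^2\|u''\|^2\\&\le(\gamma_1+L\sqrt\delta)^2\|u\|_\rho^2=\gamma_2^2\|u\|_\rho^2 .\end{aligned}$$
∎

### C. Proof of Lemma 3

*Step 1: superposition.* Fix finitely many pulses supported in $[0,a]$. Consider a $\tau$-periodic train of such pulses, with $n$ starting times per period and gaps between starting times of at least $\ell>a$.

Between consecutive starting times, compare the response to the train and the sum of the individual responses. By (3), each differs from the response to the latest pulse by at most the sum of $\mathcal K$ applied to the earlier pulses. Integration shows that their difference in $\mathcal L_1[0,\tau]$ is at most
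$$\beta ne^{-\alpha\ell}, \tag{15}$$
with $\beta$ independent of $n$, $\ell$, and $\tau$.

*Step 2: the limit.* For integer $\tau$, let $\rho^\tau$ be the weight of Lemma 2 for $S=\{k:1\le|k|\le\tau^2\}$. Along a subsequence, the measures $\frac{2\pi}\tau\sum_k\rho_k^\tau\delta_{\omega_k}$ converge vaguely to $\rho(\omega)\,d\omega$, with $\rho$ even and $0\le\rho\le1$.

Let $u$ be a smooth pulse. Its $\tau$-periodization has coefficients $\hat u(\omega_k)/\tau$. By (15), the response has coefficients $(\widehat{\Sigma_*u}(\omega_k)+o(1))/\tau$, uniformly in $k$.

Multiply (10) by $\sqrt\tau$, restrict its left side to a bounded frequency range, and let $\tau\to\infty$. The last term vanishes because $\hat u$ decays rapidly. Enlarging the range gives (11) for smooth pulses, and (F1) extends it to $\mathcal L_2$.

*Step 3: the limit is not zero.* For large $\tau$, the frequencies of $S$ meet $\Omega$. Hence there is a $k=k(\tau)\ne0$ with $\omega_k\in\Omega$ and $\rho_k^\tau\ge c_0$. Along a further subsequence, $\omega_k\to\nu\in\Omega$.

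Since $\nu\notin Z$, there are $w_*$ and pulses with $u^1+u^2+u^3=0$ such that $y=\sum_{m=1}^3\Sigma_*u^m$ has $\hat y(\nu)\ne0$. By (F1) and time invariance, we may take them smooth and supported in some $[0,a]$.

The set $\{t\in\mathbb R/\tau\mathbb Z:\cos\omega_kt\ge1/2\}$ has measure $\tau/3$. For $\ell>a$, a maximal $\ell$-separated subset $t_1,\dots,t_n$ of it satisfies
$$\frac\tau{6\ell}\le n\le\frac\tau\ell,\qquad\Big|\sum_ie^{-\mathrm j\omega_kt_i}\Big|\ge\frac n2 .$$
At each $t_i$, start one of $u^1,u^2,u^3$, chosen independently and uniformly. Let $u$ be the resulting $\tau$-periodic train. The random pulses have mean zero, so for every $l$,
$$\mathbb E|u_l|^2=\frac n{\tau^2}\,g(\omega_l),\qquad g=\frac13\sum_{m=1}^3|\hat u^m|^2 .$$
On the other hand, (15) gives
$$|\mathbb E(\Sigma_*u)_k|\ge\frac n\tau\Big(\frac{|\hat y(\omega_k)|}6-\beta e^{-\alpha\ell}\Big).$$
Fix $\ell$ so large that the right side is at least some $c_1>0$ for all large $\tau$. Square (10), take expectations, and let $\tau\to\infty$. This gives
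$$c_0c_1^2\le\frac{\gamma_2^2}{\pi\ell}\int\rho\,g\,d\omega ,$$
so $\rho$ is not almost everywhere zero. ∎

### D. Proof of Lemma 4

Suppose that $E$ has a finite accumulation point. Fix $w_*$. We show that $\Sigma_*$ is additive on pulses. Since $w_*$ is arbitrary, this contradicts $Z\ne\mathbb R$.

Write $v^n\rightsquigarrow v$ if $\mathcal K(v^n-v)(t)\to0$ for every $t$. For a pulse $u$, put
$$H_u(v)=\Sigma_*(u+v)-\Sigma_*v .$$
By (3), $|H_u(v)-Du|\le\mathcal Ku\in\mathcal L_2$ for every $v$. Using (3) again and dominated convergence,
$$v^n\rightsquigarrow v\quad\Longrightarrow\quad\|H_u(v^n)-H_u(v)\|\to0. \tag{16}$$

The set $E$ is symmetric. Let $\mathcal Q$ be the space of real vector-valued finite sums of sinusoids with frequencies in $E$. We need two approximation properties.

*(i) For every $q\in\mathcal Q$, there are pulses $q^n\rightsquigarrow q$ with $\|q^n\|_\rho\to0$.* Take a smooth compactly supported $\chi$, equal to one near zero, and set $q^n(t)=\chi(t/n)q(t)$. For a term $e^{\mathrm j\nu t}$ with $\nu\in E$, the squared weighted norm is
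$$\frac1{2\pi}\int\frac{\rho(\omega)}{(\omega-\nu)^2}\,\big|n(\omega-\nu)\,\hat\chi(n(\omega-\nu))\big|^2d\omega .$$
The last factor is uniformly bounded and tends to zero pointwise. The integral therefore tends to zero.

*(ii) For every pulse $v$, there are $v^n\in\mathcal Q$ with $v^n\rightsquigarrow v$.* By a diagonal argument, it suffices that $\mathcal Q$ is dense in $\mathcal L_1((-\infty,T],e^{\alpha t}dt)$ for every $T$. If a bounded function $\psi$ annihilates $\mathcal Q$, then
$$\omega\mapsto\int_{-\infty}^T\psi(t)e^{\alpha t}e^{-\mathrm j\omega t}dt$$
vanishes on $E$. This function is analytic for $\operatorname{Im}\omega>-\alpha$, so it is identically zero. Hence $\psi=0$, and the Hahn–Banach theorem gives density.

Let $u$ be a pulse, let $q\in\mathcal Q$, and take $q^n$ from (i). By (11),
$$\|H_u(q^n)\|_\rho\le\gamma_2\|u\|_\rho+2\gamma_2\|q^n\|_\rho .$$
Since $\rho\le1$, (16) gives $\|H_u(q)\|_\rho\le\gamma_2\|u\|_\rho$. By (ii) and (16),
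$$\|H_u(v)\|_\rho\le\gamma_2\|u\|_\rho\qquad\text{for all pulses }u,v. \tag{17}$$

We now exchange the roles of the two arguments. By definition,
$$H_u(q^n)-\Sigma_*u=H_{q^n}(u)-\Sigma_*q^n .$$
By (17) and (11), the right side has weighted norm at most $2\gamma_2\|q^n\|_\rho$, which tends to zero. Passing to the same two limits yields
$$\|\Sigma_*(u+v)-\Sigma_*u-\Sigma_*v\|_\rho=0\qquad\text{for all pulses }u,v .$$
The transform of this signal is analytic near $\mathbb R$ and vanishes on a set of positive measure. The signal is therefore zero. ∎

### E. Proof of Lemma 5

*Step 1: separation.* To each $w_*$ and each nonzero $u\in\mathcal L_2$, with $y=\Sigma_*u$, associate the pair of even measures
$$\frac1{2\pi\|u\|^2}\big(|\hat u|^2d\omega,\ |\hat y|^2d\omega\big)$$
on $\bar{\mathbb R}$. Their masses are $1$ and at most $L^2$. Let $\mathcal M$ be the weak-* closed convex hull of these pairs. It is compact and metrizable. We write $\mu(\sigma)=\int\sigma\,d\mu$.

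Suppose that $\mu'-\gamma_3^2\mu$ is not a nonnegative measure for any $(\mu,\mu')\in\mathcal M$. Strict separation from the cone of nonnegative measures gives a continuous $\sigma\ge0$ and an $\varepsilon>0$ with
$$\mu'(\sigma)-\gamma_3^2\mu(\sigma)\le-\varepsilon\qquad\text{on }\mathcal M .$$
We may take $\sigma$ even. By (F3), the left side remains negative when $\sigma$ is replaced by a suitable $|\Psi|^2$. Then (F4) gives $\gamma_{\rm s}(\Psi)\le\gamma_3$.

It remains to exclude a pair in $\mathcal M$ with
$$\mu'\ge\gamma_3^2\mu. \tag{18}$$
Fix such a pair. We use the following transfer rule. Suppose $\|y\|_\sigma\le\sum_ia_i\|u\|_{\sigma_i}$ for all $w_*$ and $u$, with $a_i\ge0$ and nonnegative weights continuous on $\bar{\mathbb R}$. Then
$$\mu'(\sigma)^{1/2}\le\sum_ia_i\,\mu(\sigma_i)^{1/2}.$$
Indeed, Minkowski's inequality preserves this inequality under convex combinations, and it passes to limits.

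*Step 2: there is no mass at infinity.* For $\sigma=\omega^2/(\omega^2+b^2)$, (F1) gives $\|y\|_\sigma\le\|D\|\|u\|_\sigma+L\|u\|/b$. Letting $b\to\infty$ gives $\mu'(\{\infty\})\le\|D\|^2\mu(\{\infty\})$. By (7) and (18), both masses are zero. The transfer rule therefore also applies to weights that are bounded and continuous on $\mathbb R$.

*Step 3: $\mu$ is concentrated on $E$.* Let $I=[s,s+\theta]$. The signal $1_Iy-\Sigma_*(1_Iu)$ vanishes before $I$. By (3), it is bounded by $e^{-\alpha(t-s)}\mathcal Ku(s)$ on $I$, and by $e^{-\alpha(t-s-\theta)}\mathcal Ku(s+\theta)$ after $I$. Hence (11) gives
$$\|1_Iy\|_\rho\le\gamma_2\|1_Iu\|_\rho+\beta\big(\mathcal Ku(s)+\mathcal Ku(s+\theta)\big).$$
Take the $\mathcal L_2$ norm in $s$. By Plancherel's theorem,
$$\|y\|_{\rho_\theta}\le\gamma_2\|u\|_{\rho_\theta}+\beta\|u\|,\qquad\rho_\theta(\nu)=\frac1\pi\int\rho(\omega)\frac{1-\cos(\theta(\omega-\nu))}{(\omega-\nu)^2}\,d\omega ,$$
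with $\beta$ independent of $\theta$. Each $\rho_\theta$ is bounded and continuous. The transfer rule and (18) give
$$(\gamma_3-\gamma_2)\,\mu(\rho_\theta)^{1/2}\le\beta .$$
For $\nu\notin E$, we have $\rho_\theta(\nu)\to\infty$ as $\theta\to\infty$. This follows by applying the Riemann–Lebesgue lemma on $|\omega-\nu|>r$ and letting $r\to0$. Fatou's lemma now gives $\mu(\mathbb R\setminus E)=0$. By Lemma 4, $\mu$ is purely atomic, with finitely many atoms in each bounded set.

*Step 4: return to periodic signals.* Let $\tau\ge1$ and $I=[s,s+\tau]$. Let $u^s$ and $y^s$ be the periodic extensions of $u|_I$ and $y|_I$. By (3), on $I$,
$$|y-\Sigma_*u^s|(t)\le e^{-\alpha(t-s)}\Big(\mathcal Ku(s)+\frac{\mathcal Ku(s+\tau)}{1-e^{-\alpha\tau}}\Big).$$
Thus $\int\|y^s-\Sigma_*u^s\|^2ds\le\beta\|u\|^2/\tau$. Moreover,
$$\int\|u^s\|^2ds=\|u\|^2,\qquad\int|u_k^s|^2ds=\|u\|_{h_k}^2,\qquad h_k(\omega)=\operatorname{sinc}^2\frac{(\omega-\omega_k)\tau}2,$$
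and the same identities hold for $y$.

Let $(\rho_k)$ be a weight from Lemma 2. Apply (10) to $u^s$ and take the $\mathcal L_2$ norm in $s$. The transfer rule and (18) give
$$(\gamma_3-\gamma_2)\Big(\sum_k\rho_k\,\mu(h_k)\Big)^{1/2}\le L\Big(1-\sum_{k\in S\cup\{0\}}\mu(h_k)\Big)^{1/2}+\frac\beta{\sqrt\tau}, \tag{19}$$
with $\beta$ independent of $\tau$ and $S$.

Inequality (10), and hence (19), also holds for $S=\emptyset$ and the weight concentrated at $k=0$ with $\rho_0=1$. This is because $w_*\mapsto z_*$ is $\gamma_{\rm p}$-Lipschitz. Since $h_0\to1_{\{0\}}$ pointwise as $\tau\to\infty$, we obtain $\mu(\{0\})<1$.

Thus $\mu$ has positive atoms $\nu_1<\nu_2<\cdots$. Fix $b\ge\nu_1$ with $\Omega\subset[-b+1,b-1]$. Let $m_0>0$ be the least mass of an atom in $(0,b]$.

For $B\ge b$, let $\nu_1,\dots,\nu_n$ be the atoms in $(0,B]$. Dirichlet's simultaneous approximation theorem gives a sequence $\tau\to\infty$ and integers $k_i$ with $\nu_i\tau-2\pi k_i\to0$. Then $h_{\pm k_i}\to1_{\{\pm\nu_i\}}$ pointwise and boundedly.

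Take $S=\{\pm k_1,\dots,\pm k_n\}$. For large $\tau$, either case of Lemma 2 gives an $i$ with $\nu_i\le b$ and $\rho_{k_i}\ge c_0$. In the limit, (19) yields
$$(\gamma_3-\gamma_2)\sqrt{c_0m_0}\le L\,\mu(\{|\omega|>B\})^{1/2}.$$
The left side is positive and independent of $B$. Letting $B\to\infty$ gives a contradiction. ∎

### F. Proof of Lemma 6

The cascade of $1/\Psi$, the system (1), and $\Psi$ again has the form (1), with the same $D$, and satisfies Assumption 1. We may therefore assume $\Psi=1$. Put $\gamma=\gamma_{\rm s}(1)$. By linearization, $\gamma\ge\|D\|$.

Let $w$ be bounded and constant for $t\le0$, with $\dot w\in\mathcal L_2$. For $\theta\ge1$, let $\bar w_s$ and $\bar z_s$ be the means over $I=[s,s+\theta]$. Plancherel's theorem gives
$$\int\|w-\bar w_s\|_{\mathcal L_2(I)}^2\,ds=\theta\|\dot w\|_q^2,\qquad q(\omega)=\frac{1-\operatorname{sinc}^2(\omega\theta/2)}{\omega^2}. \tag{20}$$
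The weight $q$ is continuous on $\bar{\mathbb R}$. It is at least an absolute constant times $\min(\theta^2,\omega^{-2})$. Consequently, for $0\le a\le\theta$ and $r\ge0$,
$$\|w(\cdot+a)-w(\cdot-r)\|\le\beta(1+r)\|\dot w\|_q, \tag{21}$$
with $\beta$ independent of $\theta$.

Put $\eta(s)=\mathcal K(w-\bar w_s)(s)$. By (21), $\|\eta\|\le\beta\|\dot w\|_q$. Similarly,
$$|\dot x(t)|\le\beta|x(t)-\kappa(w(t))|\le\beta\,\mathcal K(w-w(t))(t),$$
and hence
$$\|\dot z\|\le\|D\|\|\dot w\|+\beta\|\dot w\|_q. \tag{22}$$

Compare the solution on $I$ with the one that starts at $\kappa(\bar w_s)$, and apply (4) with $w_*=\bar w_s$. Since the mean is the best constant approximation,
$$\|z-\bar z_s\|_{\mathcal L_2(I)}\le\gamma\|w-\bar w_s\|_{\mathcal L_2(I)}+\beta\eta(s).$$
Taking the $\mathcal L_2$ norm in $s$ and using (20) for both signals gives
$$\|\dot z\|_q\le(\gamma+\beta/\sqrt\theta)\,\|\dot w\|_q .$$

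Fix $\gamma''\in(\gamma,\gamma')$, and choose $\theta$ with $\gamma+\beta/\sqrt\theta<\gamma''$. By (22), $\|\dot z\|^2\le\gamma''^2\|\dot w\|^2+\beta\|\dot w\|_q^2$. For small $\varepsilon>0$, it follows that
$$\|\dot z\|_{q+\varepsilon}\le\gamma''\|\dot w\|_{q+\varepsilon}.$$
The weight $q+\varepsilon$ is bounded away from zero, so (F3) and (F4) give a filter with velocity gain at most $\gamma'$. ∎

### G. Proof of Theorem 1

Lemma 5, together with the case $Z=\mathbb R$, gives $\inf\gamma_{\rm s}\le\gamma_{\rm p}$. Lemma 6 gives $\inf\gamma_{\rm v}\le\inf\gamma_{\rm s}$.

For the remaining inequality, apply (5) to each input of an experiment. Square, add, divide by $T$, and let $T\to\infty$. The transients decay exponentially, so
$$\sum_k\omega_k^2|\Psi(\mathrm j\omega_k)|^2|\mathbf z_k|^2\le\gamma_{\rm v}(\Psi)^2\sum_k\omega_k^2|\Psi(\mathrm j\omega_k)|^2|\mathbf w_k|^2 .$$
The ratio of the experiment is therefore at most $\gamma_{\rm v}(\Psi)$. Hence $\gamma_{\rm p}\le\inf\gamma_{\rm v}$. ∎

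### H. Proof of Lemma 7

Take an experiment $\mathbf w^0$ with period $\tau$ and ratio above $\gamma$. Let $S=\{k\ne0:\mathbf w_k^0\ne0\}$. Regard the copies in the experiment as one *group*, with feedthrough $\mathbf D=I\otimes D$.

By (F1), there is an $r>0$ such that the response $\mathbf z$ to $\mathbf w=\mathbf w^0+e$ satisfies $|\mathbf z_k|\ge\gamma|\mathbf w_k^0|$ on $S$, whenever $e$ is $\tau$-periodic with $\|e\|\le r$. For such $e$, the signal $\mathbf y=\mathbf z-\mathbf D\mathbf w$ satisfies $\|\dot{\mathbf y}\|\le\beta$.

Let $n>2\max S$. Let $\mathcal B$ be the set of real $\tau$-periodic $e$ with $\|e\|\le r$ and $e_k=0$ for $|k|<n/2$. For $e\in\mathcal B$, define
$$M_k=\frac{\mathbf w_k^0\,\mathbf z_k^{\mathsf H}}{|\mathbf z_k|^2}\qquad(k\in S).$$
Extend this definition $n$-periodically in $k$, with $M_k=0$ on the other residue classes. Then $\|M_k\|\le1/\gamma$ and $M_{-k}=\overline{M_k}$. Define
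$$\Phi(e)_k=(I-M_k\mathbf D)^{-1}M_k\mathbf y_k\qquad(|k|\ge n/2),$$
and $\Phi(e)_k=0$ otherwise.

The matrices multiplying $\mathbf y_k$ have norm at most $1/(\gamma-\|D\|)$. Hence $\|\frac d{dt}\Phi(e)\|\le\beta$ and $\|\Phi(e)\|\le\beta/n$, with $\beta$ independent of $n$ and $e$. For large $n$, $\Phi$ maps the closed convex set $\mathcal B$ continuously into a compact subset of itself. Schauder's theorem gives a fixed point, at which $\mathbf w_k=M_k\mathbf z_k$ for every $k\ne0$.

The matrices $A_l=\frac1n\sum_{k=0}^{n-1}M_ke^{-2\pi\mathrm jkl/n}$ are real. Comparing Fourier coefficients, and using $M_0=0$, gives
$$\mathbf w(t)=\mathbf w_0+\sum_{l=0}^{n-1}A_l\,\mathbf z(t+l\tau/n).$$
Connect $n$ groups by $\mathbf w^{(i)}=\mathbf w_0+\sum_lA_l\mathbf z^{(i+l)}$, with indices modulo $n$. The coupling is block circulant, so its norm is $\max_k\|M_k\|\le1/\gamma$.

The signals $\mathbf w^{(i)}(t)=\mathbf w(t+i\tau/n)$ and their periodic responses solve this network. The state is nonconstant, because (12) makes the nonconstant input an affine function of the state. ∎

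### I. Proof of Theorem 2

Statements (c), (d), and (e) are equivalent by Theorem 1. Clearly (b) implies (a). If (e) fails, Lemma 7 applied at a level between $\gamma$ and $\gamma_{\rm p}$ shows that (a) fails. It remains to derive (13) and (14), and hence (b), from (d) and (e).

Let $\|M\|\le1/\gamma'$ with $\gamma'>\gamma$, and choose $\Psi$ with $\gamma_{\rm s}(\Psi)<\gamma'$. The steady-state map is $\gamma_{\rm p}$-Lipschitz, so $\mathbf w_*=M\mathbf z_*+d_*$ has a unique solution by the contraction principle. Denote deviations from this equilibrium by a tilde. By (2) and (4), summed over the copies,
$$\|\Psi\tilde{\mathbf z}\|_{2,T}\le\gamma_{\rm s}(\Psi)\|\Psi\tilde{\mathbf w}\|_{2,T}+\beta|\tilde{\mathbf x}(0)| .$$
The scalar filter commutes with $M$, so $\Psi\tilde{\mathbf w}=M\Psi\tilde{\mathbf z}+\Psi\tilde d$. Since $\gamma_{\rm s}(\Psi)/\gamma'<1$ and $1/\Psi$ is causal and bounded, this bounds $\|\tilde{\mathbf w}\|_{2,T}$. Using (2) again,
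$$\|\tilde{\mathbf w}\|_{2,T}+\|\tilde{\mathbf x}\|_{2,T}+|\tilde{\mathbf x}(T)|\le\beta\big(\|\tilde d\|_{2,T}+|\tilde{\mathbf x}(0)|\big),$$
with $\beta$ independent of $N$, $M$, and $d_*$. This gives (14).

For $\tilde d=0$, apply the estimate from each initial time $s\le t$ to obtain
$$t\,|\tilde{\mathbf x}(t)|^2\le\beta^2\int_0^t|\tilde{\mathbf x}(s)|^2ds\le\beta^4|\tilde{\mathbf x}(0)|^2 .$$
The deviation is therefore at least halved over every interval of length $4\beta^4$, which gives (13). ∎

### J. Proof of Corollary 1

The system with input $a=w+z$ and output $b=w-z$ has the form (1) and satisfies Assumption 1. Its feedthrough $(I+D)^{-1}(I-D)$ has norm at most one.

The coupling $\mathbf w=-\Gamma\mathbf z+d$ is equivalent to
$$\mathbf a=M\mathbf b+2(I+\Gamma)^{-1}d,\qquad M=(I+\Gamma)^{-1}(\Gamma-I).$$
This Cayley transform maps $\{\Gamma:\Gamma+\Gamma^\top\succ0\}$ onto $\{M:\|M\|<1\}$. Finally,
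$$|\Psi\dot a|^2-|\Psi\dot b|^2=4(\Psi\dot w)^\top(\Psi\dot z),$$
so (c) states that the filtered velocity gain from $a$ to $b$ is at most $\sqrt{1+4\varepsilon}$. Apply Theorem 2 with $\gamma=1$. ∎

## References

[1] P. J. W. Koelewijn, S. Weiland, and R. Tóth, "Equilibrium-independent control of continuous-time nonlinear systems via the LPV framework," arXiv:2308.08335, 2023.

[2] P. J. W. Koelewijn, S. Weiland, and R. Tóth, "Convex equilibrium-free stability and performance analysis of discrete-time nonlinear systems," arXiv:2402.09870, 2024.

[3] G. H. Hines, M. Arcak, and A. K. Packard, "Equilibrium-independent passivity: A new definition and numerical certification," *Automatica*, vol. 47, 2011.

[4] J. W. Simpson-Porco, "Equilibrium-independent dissipativity with quadratic supply rates," *IEEE Trans. Autom. Control*, vol. 64, 2019.

[5] Y. Kawano, K. C. Kosaraju, and J. M. A. Scherpen, "Krasovskii and shifted passivity-based control," *IEEE Trans. Autom. Control*, vol. 66, 2021.

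[6] K. S. Schweidel and M. Arcak, "Compositional analysis of interconnected systems using delta dissipativity," *IEEE Control Syst. Lett.*, vol. 6, 2022.

[7] L. Huang, V. Häberle, R. Leng, H. Xin, H. Geng, F. Dörfler, and X. He, "Decentralized stability certificates for interoperability in power-electronics-dominated power systems," arXiv:2610.26527, 2026.

[8] A. Megretski and A. Rantzer, "System analysis via integral quadratic constraints," *IEEE Trans. Autom. Control*, vol. 42, 1997.

[9] S. Z. Khong, C. Chen, and A. Lanzon, "Feedback stability analysis via dissipativity with dynamic supply rates," arXiv:2209.08322, 2022.

[10] J. E. Colgate and N. Hogan, "Robust control of dynamically interacting systems," *Int. J. Control*, vol. 48, 1988.

[11] S. Z. Khong and C.-Y. Kao, "Converse theorems for integral quadratic constraints," arXiv:1905.10600, 2019.

[12] S. Z. Khong and A. van der Schaft, "The converse of the passivity and small-gain theorems for input-output maps," arXiv:1707.00148, 2018.

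[13] A. Megretski and S. Treil, "Power distribution inequalities in optimization and robustness of uncertain systems," *J. Math. Syst. Estim. Control*, vol. 3, 1993.

[14] K. Poolla and A. Tikku, "Robust performance against time-varying structured perturbations," *IEEE Trans. Autom. Control*, vol. 40, 1995.

[15] J. S. Shamma, "The necessity of the small-gain theorem for time-varying and nonlinear systems," *IEEE Trans. Autom. Control*, vol. 36, 1991.

[16] M. A. Berger and Y. Wang, "Bounded semigroups of matrices," *Linear Algebra Appl.*, vol. 166, 1992.

[17] J. von Neumann, "A model of general economic equilibrium," *Rev. Econ. Stud.*, vol. 13, 1945.

[18] L. Tartar, "Interpolation non linéaire et régularité," *J. Funct. Anal.*, vol. 9, 1972.

[19] A. R. Bergen and R. L. Franks, "Justification of the describing function method," *SIAM J. Control*, vol. 9, 1971.

[20] A. Pavlov, N. van de Wouw, and H. Nijmeijer, *Uniform Output Regulation of Nonlinear Systems: A Convergent Dynamics Approach*. Birkhäuser, 2006.

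[21] M. Golubitsky, I. Stewart, and D. G. Schaeffer, *Singularities and Groups in Bifurcation Theory*, vol. II. Springer, 1988.
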